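\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The Sharp Query Complexity of Sequential Mode Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many i.i.d.\ samples from a discrete distribution $\cP$ an oracle must reveal before the mode of $\cP$ can be named with confidence $1-\delta$. The known upper and lower bounds agree when $\cP$ is held fixed and $\delta\to0$, but otherwise they can differ by an unbounded factor. We define an explicit quantity $T$, depending on $\delta$ and on all the masses of $\cP$. The optimal expected number of queries on $\cP$ is shown to be $(1+o(1))T$ as $\delta\to0$, \emph{uniformly over all distributions with a unique mode on a finite or countable alphabet}. For every $\delta\le1/4$ it is within an absolute constant factor of $T$. A single stopping rule, which looks only at the two largest counts and does not know the alphabet, attains these bounds once an iterated logarithm is added to $\log(1/\delta)$. We show that this term, with its coefficient, is necessary.
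\end{abstract}

\section{Introduction}

Polling an electorate, finding the largest cluster in a data set, and voting over the answers of a language model all lead to the same task. A learner draws independent samples from an unknown distribution and wants to stop as soon as it can name the most likely symbol with error probability at most $\delta$. Shah, Choudhury, Karamchandani and Gopalan \cite{shah} studied this task under two query models. In the first, called QM1, each query reveals one sample. Let $p_1>p_2\ge\dots\ge p_k$ be the masses, and put $\Delta=p_1-p_2$ and $H=p_1/\Delta^2$. Their estimator makes $O(H\log(kH/\delta))$ queries with probability $1-\delta$ \cite[Theorem 2]{shah}. They also show that every estimator makes at least $H\log(1/(2.4\delta))$ queries in expectation \cite[Theorem 3]{shah}.

Later work closed this gap in the limit $\delta\to0$ for a fixed distribution \cite{jain}. That limit sees only $p_1$ and $p_2$, so it does not say what the other symbols cost. They may cost almost nothing even when $k=\infty$, and they may account for almost the whole complexity.

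Our contributions for QM1 are as follows, where $T(\cdot)$ is the explicit function in \eqref{eq:T} below.
(a) We give a stopping rule that does not depend on $k$ and whose expected query complexity is, to first order, at most $T(\log(1/\delta)+\log\log(ep_1/\Delta))$.
(b) We prove a lower bound with leading term $(1-\delta)T(\log(1/\delta))$. It holds at every distribution and for every estimator, even one designed for that labelled distribution.
(c) We deduce that the least expected query complexity attainable on $\cP$ is
\[
Q^*_\delta(\cP)=\Bigl(1-\delta+O\bigl(\sqrt{\log(e+R)/R}\,\bigr)\Bigr)\,T(\log(1/\delta)),
\qquad R=\frac{T(\log(1/\delta))}{H}\ge\log\frac1\delta ,
\]
for all $\cP$ and all $\delta\le1/4$, with an absolute implied constant (Theorem~\ref{thm:main}).
(d) We show that no single estimator can avoid the iterated logarithm in (a) or reduce its coefficient.

For instance, if $p_2=\dots=p_k$ and $\delta,\Delta/p_1\to0$, then, however $k$ varies,
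\[
Q^*_\delta(\cP)\sim H\Bigl(2\sqrt{\log(1/\delta)}+\sqrt{2\log(k-1)}\Bigr)^2 .
\]

\subsection{Related Work}

The closest result is that of Jain et al.\ \cite{jain}. Their rule PPR-1v1 tests the leader against the runner-up at level $\delta/(k-1)$. It has the optimal constant as $\delta\to0$ for each fixed $\cP$ of finite support, and its bound at finite $\delta$ improves that of \cite{shah} by a constant factor. Degenne and Serr\'e \cite{degenne} study fixed-instance constants for general identification problems, including countable alphabets. Haddenhorst, Bengs and H\"ullermeier \cite{hadd} remove $k$ by means of the Dvoretzky--Kiefer--Wolfowitz inequality and obtain an iterated logarithm in the gap, but their bound scales with $\Delta^{-2}$ instead of $p_1\Delta^{-2}$. Ota et al.\ \cite{ota} certify that a prespecified symbol is the mode of a countable distribution. Their bound also scales with $\Delta^{-2}$, and they leave the case of small $p_1$ open. The instance-wise lower bounds in \cite{shah,jain} compare $\cP$ with one alternative at a time, following \cite{kcg}. Section~\ref{sec:ex} shows that the bounds of \cite{shah,jain,hadd,ota} can all be off by unbounded factors.

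At a fixed sample size, it is known that a two-sided test of the winner against the runner-up needs no correction for the number of competitors. This is due to Gutmann and Maymin \cite{gutmann} for location families, and to Hung and Fithian \cite{hung} for a class that includes the multinomial. Ng and Panchapakesan \cite{ng} treat the same question under the inverse sampling scheme of Cacoullos and Sobel \cite{cs}. Our Lemma~\ref{lem:race} is an inequality of this type; we include a short proof and do not claim the phenomenon as new. Spreading an error budget over geometric scales is also standard \cite{howard}.

Kotekal, Chhor and Gao \cite{kotekal} showed that goodness-of-fit testing in sup norm is governed by an envelope of the counts, which is essentially the least ceiling defined below. Lemma~\ref{lem:hide} follows their method of hiding one raised coordinate among the first $j$ and truncating the second moment. What we add is that hiding a competitor, and then changing measure to tie it with the mode, gives exactly the cost that a sequential top-two test attains. The need for an iterated logarithm in sequential testing goes back to Farrell \cite{farrell}, and our proof counts scales in the manner of Chen and Li \cite{chenli}.

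\section{Problem formulation}

Let $\cP$ have support $\{1,\dots,k\}$, where $2\le k\le\infty$. For the analysis we number the symbols so that $p_1>p_2\ge p_3\ge\cdots$. Successive queries reveal i.i.d.\ samples from $\cP$. An estimator, possibly randomized, stops after $\tau$ queries and outputs a symbol $\hat m$. It is a \emph{$\delta$-true mode estimator} if, under every distribution on the alphabet that has a unique mode, it stops and outputs that mode with probability at least $1-\delta$. Let $Q^*_\delta(\cP)$ be the infimum of $\EE_{\cP}[\tau]$ over all such estimators.

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line. We write
\[
\Delta=p_1-p_2,\qquad H=\frac{p_1}{\Delta^2},\qquad L=\log\frac1\delta,\qquad \Lambda=\log\log\frac{ep_1}{\Delta}.
\]
Note that $H\ge p_1H\ge1$ and $\Lambda\ge0$.

\paragraph{The complexity function.} Let
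\[
h(x,\lambda)=x\log\frac x\lambda-x+\lambda,\qquad
G(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}\quad(x>y\ge0),
\]
with $0\log0=0$, and with $G(x,y)=0$ for $x\le y$. Here $h$ is the Poisson rate function, and $G$ is the log-likelihood ratio statistic against a tie between two counts. Both are homogeneous of degree one. We call $y\ge p_2$ a \emph{ceiling at time $t$} if
\[
t\,h(y,p_j)\ge\log(j-1)\qquad\text{for every symbol } j\ge2 .
\]
Informally, after $t$ samples no competitor of the mode has empirical frequency much above a ceiling. For $\ell\ge0$ define
\begin{equation}\label{eq:T}
T(\ell)=\min\bigl\{t\ge0:\ \text{some ceiling $y\le p_1$ at time $t$ has } t\,G(p_1,y)\ge\ell\bigr\}.
\end{equation}

A ceiling remains one when $y$ or $t$ is increased. Since $p_j\le1/j$, we have $h(y,p_j)\ge\max\{h(y,p_2),\,y\log(jy/e)\}$ for $y\ge p_2$. Hence each $y>p_2$ is a ceiling at all large times, and each $t>0$ has a least ceiling (possibly larger than $1$). In particular $T(\ell)$ is finite, and the minimum is attained by compactness. The next two lemmas are proved in Appendix~\ref{app:elem}.

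\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For $x>y\ge0$, $\ \frac{(x-y)^2}{2(x+y)}\le G(x,y)\le\frac{(x-y)^2}{x+y}$.
\item[(b)] On $u,v\ge0$, the function $\sqrt{G(u^2,v^2)}$ is nondecreasing in $u$, nonincreasing in $v$, and $3$-Lipschitz in each.
\item[(c)] If $y$ is a ceiling at time $t$ and $\kappa\ge1$, then $p_2+(y-p_2)/\kappa$ is a ceiling at time $\kappa^2t$.
\item[(d)] For $0\le\ell\le\ell'$, $\ 0\le\sqrt{T(\ell')}-\sqrt{T(\ell)}\le\sqrt{8H}\,(\sqrt{\ell'}-\sqrt\ell)$.
\end{enumerate}
\end{lemma}

By (a), $1/(4H)\le G(p_1,p_2)\le1/H$. Together with (d), this gives the order of magnitude of $T$:
\begin{equation}\label{eq:order}
\max\{H\ell,\,T(0)\}\le T(\ell)\le\bigl(\sqrt{8H\ell}+\sqrt{T(0)}\bigr)^2,
\qquad T(0)=\sup_{j\ge2}\frac{\log(j-1)}{h(p_1,p_j)} .
\end{equation}

\paragraph{Continuous time.} In the proofs, the samples arrive at the points of an independent Poisson process of rate one. The counts $N_i(t)$ of the symbols are then independent Poisson processes with rates $p_i$. Let $S_i(n)$ be the time of the $n$th arrival of symbol $i$, and let $M(t)=\max_{j\ge2}N_j(t)$. Let $\sigma$ be the time at which the estimator stops. The interarrival times are independent of $\tau$, so $\EE[\sigma]=\EE[\tau]$.

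\begin{lemma}\label{lem:tail}
Let $s\ge1$.
\begin{enumerate}
\item[(a)] If $N$ is Poisson with mean $\lambda$, then each of the events $\sqrt N\ge\sqrt\lambda+s$ and $\sqrt N\le\sqrt\lambda-s$ has probability at most $e^{-s^2}$.
\item[(b)] If $y$ is a ceiling at time $t>0$, then $\PP\bigl[\sqrt{M(t)}\ge\sqrt{ty}+s\bigr]\le2e^{-s^2}$.
\end{enumerate}
\end{lemma}

\section{Mode estimation with QM1}

\subsection{Algorithm}

Algorithm~\ref{alg} runs one test each time the largest count reaches a new value $n$, and spends error probability $\delta w_n$ on that test. The weights are built from a probability distribution $\pi$ on the scales $d=0,1,2,\dots$:
\begin{equation}\label{eq:w}
w_n=\sum_{d\ge0,\ q\ge1:\ 2^dq=n}\frac{\pi_d}{q(q+1)},\qquad\text{so that}\qquad\sum_{n\ge1}w_n=1 .
\end{equation}
The default choice is
\begin{equation}\label{eq:pi}
\pi_d=\frac1{\log_2(d+2)}-\frac1{\log_2(d+3)} .
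\end{equation}

The reason for \eqref{eq:w} is as follows. If $2^d\approx(p_1/\Delta)^2$, the count of the mode passes a multiple of $2^d$ about once every $H$ queries. Waiting for such a multiple therefore costs little, and the $q$th multiple has weight at least $\pi_d/(q(q+1))$.

\begin{algorithm}[h]
\caption{Top-two mode estimation under QM1}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\delta\in(0,1)$ and $\pi$.
\LOOP
\STATE Query the next sample, and call its value $i$.
\STATE Let $n$ be the count of $i$, and let $r$ be the largest count of any other symbol ($0$ if none).
\IF{$w_n>0$ and $G(n,r)\ge\ell_n:=\log\bigl(2/(\delta w_n)\bigr)$}
\STATE Stop and output $i$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The following lemma is the reason that $k$ does not appear in the threshold.

\begin{lemma}\label{lem:race}
Suppose only that $p_1\ge p_2\ge\cdots>0$. For integers $n>r\ge0$,
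\[
\sum_{i\ge2}\PP\bigl[S_i(n)<S_j(r+1)\text{ for all }j\ne i\bigr]\le2e^{-G(n,r)} .
\]
\end{lemma}

\begin{proof}
Put $a=r+1$ and $c=(a-1)!/(n-1)!$. The density of $S_i(n)$ at $t$ equals $c\,(p_it)^{n-a}$ times the density of $S_i(a)$ at $t$. Let $B_i$ be the event that $S_i(a)<S_j(a)$ for all $j\ne i$. By independence of the symbols,
\begin{equation}\label{eq:tilt}
\PP\bigl[S_i(n)<S_j(a)\text{ for all }j\ne i\bigr]=c\,\EE\bigl[(p_iS_i(a))^{n-a}\,\mathbf 1_{B_i}\bigr].
\end{equation}
The events $B_i$ are disjoint. On $B_i$ with $i\ge2$, the inequalities $p_i\le p_2\le p_1$ give
\[
p_iS_i(a)\le Z:=\min\{p_1S_1(a),\,p_2S_2(a)\}.
\]
So the sum in the lemma is at most $c\,\EE[Z^{n-a}]$.

The variable $Z$ is the minimum of two independent $\mathrm{Gamma}(a,1)$ variables, whatever $\cP$ is. We can therefore evaluate $c\,\EE[Z^{n-a}]$ by applying \eqref{eq:tilt} to a fair coin and summing over both of its symbols. The result is twice the probability that $n$ heads come before $a$ tails. This equals $2\,\PP[\mathrm{Bin}(n+r,\tfrac12)\ge n]$, which is at most $2e^{-G(n,r)}$ by the Chernoff bound.
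\end{proof}

\begin{theorem}\label{thm:valid}
For every $\pi$ and every finite or countable alphabet, Algorithm~\ref{alg} is a $\delta$-true mode estimator.
\end{theorem}

\begin{proof}
A point mass produces no wrong answer, so for the error bound let $p_2>0$. Fix an $n$ at which stopping is possible, and let $r_n<n$ be the largest integer with $G(n,r_n)\ge\ell_n$. If the algorithm outputs $i\ne1$ with count $n$, then $S_i(n)<S_j(r_n+1)$ for all $j\neq i$. By Lemma~\ref{lem:race}, the probability that this happens for some $i\neq1$ is at most $2e^{-\ell_n}=\delta w_n$. Summing over $n$ bounds the probability of a wrong answer by $\delta$.

For termination, fix $d$ with $\pi_d>0$. Along the multiples $n$ of $2^d$ we have $\ell_n=O(\log n)$. Almost surely the empirical frequencies converge uniformly, so at the $n$th arrival of the mode we have $r/n\to p_2/p_1<1$. Thus $G(n,r)$ grows linearly in $n$, and the algorithm stops.
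\end{proof}

\subsection{Query Complexity Upper bound}

\begin{theorem}\label{thm:upper}
Let $d=\lfloor2\log_2(p_1/\Delta)\rfloor$ and suppose $\pi_d>0$. Put $\ell=\log(1/(\delta\pi_d))$, $T_\pi=T(\ell)$ and $s_0=\sqrt{\log(e+T_\pi/H)}$. Then Algorithm~\ref{alg} satisfies
\[
\EE[\tau]\le\bigl(\sqrt{T_\pi}+47s_0\sqrt H\bigr)^2
\]
and, for all $s\ge s_0$,
\[
\PP\Bigl[\tau>\bigl(\sqrt{T_\pi}+33s\sqrt H\bigr)^2\Bigr]\le4e^{-s^2}.
\]
\end{theorem}

\begin{proof}
Fix $s\ge s_0\ge1$. We exhibit one count $n$ at which the mode passes its test with high probability. Let $\nu=p_1H=(p_1/\Delta)^2$, so that $1\le2^d\le\nu<2^{d+1}$. Set
\[
z=\sqrt{T_\pi/H}+30s,\qquad q=\lceil\nu z^2/2^d\rceil,\qquad n=2^dq,\qquad t=(\sqrt n+s)^2/p_1 .
\]
Then $\nu z^2\le n\le\nu(z^2+1)$ and $\sqrt{t/H}=(\sqrt n+s)/\sqrt\nu$. Hence
\begin{equation}\label{eq:trange}
\sqrt{T_\pi}+30s\sqrt H\le\sqrt t\le\sqrt{T_\pi}+32s\sqrt H .
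\end{equation}
We also have $q\le3z^2$ and $z\le31e^{s^2/2}$. By \eqref{eq:w},
\[
\ell_n\le\ell+\log(2q(q+1))\le\ell+\log(24z^4)\le\ell+19s^2,
\]
and so $\sqrt{\ell_n}\le\sqrt\ell+4.5s$.

Since $10.5\sqrt8<30$, Lemma~\ref{lem:basic}(d) and \eqref{eq:trange} give $t\ge T((\sqrt\ell+10.5s)^2)$. There is therefore a ceiling $y$ at time $t$ with
\[
\sqrt{G(tp_1,ty)}\ge\sqrt\ell+10.5s .
\]
By Lemma~\ref{lem:tail}, with probability at least $1-3e^{-s^2}$ we have both $N_1(t)\ge n$ and $\sqrt{M(t)}\le\sqrt{ty}+s$. On this event $S_1(n)\le t$, and at time $S_1(n)$ the largest competing count $r$ is at most $M(t)$. As $\sqrt n=\sqrt{tp_1}-s$, Lemma~\ref{lem:basic}(b) gives
\[
\sqrt{G(n,r)}\ge\sqrt{G(tp_1,ty)}-6s\ge\sqrt{\ell_n}.
\]
So the algorithm has stopped by time $t$. We have shown that
\begin{equation}\label{eq:sigmatail}
\PP\bigl[\sqrt\sigma>\sqrt{T_\pi}+32s\sqrt H\bigr]\le\PP[\sigma>t]\le3e^{-s^2}.
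\end{equation}

Let $U=(\sqrt\sigma-\sqrt{T_\pi})_+/(32\sqrt H)$. Integrating \eqref{eq:sigmatail} over $s\ge s_0$ gives $\EE[U^2]\le s_0^2+3/e\le2.11s_0^2$. Minkowski's inequality now yields $\sqrt{\EE[\sigma]}\le\sqrt{T_\pi}+47s_0\sqrt H$, which is the first claim.

By Lemma~\ref{lem:tail}(a), at most $(\sqrt t+s)^2$ samples arrive by time $t$, except with probability $e^{-s^2}$. The second claim follows from this, \eqref{eq:trange}, \eqref{eq:sigmatail} and $H\ge1$.
\end{proof}

\subsection{Query Complexity Lower bound}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$, every $\delta$-true mode estimator and every $\cP$,
\[
\EE_\cP[\tau]\ge(1-\delta)\,T(L)-250\sqrt{H\,T(L)} .
\]
\end{theorem}

The proof changes measure twice. The first change raises a randomly chosen competitor to just below the least ceiling, which the estimator cannot detect. The second change ties that competitor with the mode.

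Fix a horizon $t$. For a positive summable vector $\mu$, let $\PP_\mu$ be the joint law of the estimator's random seed and of independent homogeneous Poisson processes on $[0,t]$ with expected counts $\mu_i$. All events below are determined by these data. In order of arrival, the symbols form an initial segment of an i.i.d.\ sequence with law proportional to $\mu$. Therefore
\begin{align}
\PP_\mu[\sigma\le t,\ \hat m\ne i]&\le\delta\quad\text{if $\mu_i$ is the unique largest coordinate},\label{eq:safe}\\
\PP_\mu[\sigma\le t,\ \hat m=1]&\le\delta\quad\text{if $\mu_i$ is a largest coordinate for some $i\ne1$}.\label{eq:tie}
\end{align}
To obtain \eqref{eq:tie} from \eqref{eq:safe}, raise $\mu_i$ by $\eta$, which moves $\PP_\mu$ by at most $\eta$ in total variation, and let $\eta\to0$. The two changes of measure are stated next and proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:hide}
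Let $\lambda_i=tp_i$, $v\ge\lambda_2$ and $s\ge1$. Let $\lambda^{(i)}$ be $\lambda$ with its $i$th coordinate replaced by $v$. Suppose that $h((\sqrt v+2s)^2,\lambda_j)\le\log(j-1)$ for some symbol $j\ge2$. Then for every event $E$ and all pairwise disjoint events $F_2,\dots,F_j$,
\[
\PP_\lambda[E]\le\frac1{j-1}\sum_{i=2}^j\PP_{\lambda^{(i)}}[E\setminus F_i]+3e^{-s^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Let $i\ne1$, $\mu_1\ge\mu_i$ and $g=G(\mu_1,\mu_i)$. Let $\bar\mu$ be $\mu$ with both of these coordinates replaced by their average. For every event $E$ and every $s>0$,
\[
\PP_\mu[E]\le e^{-s^2}\Bigl(1+e^{(\sqrt g+4s)^2}\,\PP_{\bar\mu}[E]\Bigr)
\qquad\text{and}\qquad
\PP_\mu[E]\le\PP_{\bar\mu}[E]+\sqrt{g/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $T=T(L)$. We claim that for all $s\ge0$,
\begin{equation}\label{eq:claim}
\PP\bigl[\sqrt\sigma<\sqrt T-53s\sqrt H\bigr]\le\delta+5e^{-s^2/2}.
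\end{equation}
This is trivial unless $s\ge1$ and $\sqrt T\ge53s\sqrt H$, so assume both. Define the horizon by $\sqrt t=\sqrt T-44s\sqrt H$, and let $\lambda_i=tp_i$. Then $\sqrt{\lambda_1}\ge9s\sqrt{p_1H}\ge9s$. It suffices to bound $\PP_\lambda[\sigma\le t]$.

Let $b$ be the least ceiling at time $t$. Define $v$ and $y$ by
\[
\sqrt v=\max\bigl\{\sqrt{\lambda_2},\ \sqrt{tb}-3s\bigr\},\qquad\sqrt{ty}=\sqrt v+3s .
\]
Then $y\ge b$, so $y$ is a ceiling at time $t$. If $v>\lambda_2$, then $(\sqrt v+2s)^2/t$ lies in $[p_2,b)$ and is not a ceiling. Hence the hypothesis of Lemma~\ref{lem:hide} holds whenever $v>\lambda_2$.

\emph{Case 1: $v>\lambda_1$.} The unique largest coordinate of $\lambda^{(i)}$ is the $i$th. Apply Lemma~\ref{lem:hide} with $E=\{\sigma\le t\}$ and $F_i=\{\sigma\le t,\ \hat m=i\}$. By \eqref{eq:safe}, $\PP_\lambda[\sigma\le t]\le\delta+3e^{-s^2/2}$.

\emph{Case 2: $v\le\lambda_1$.} Put $g=G(\lambda_1,v)$ and $g'=G(\lambda_1,ty)$. By Lemma~\ref{lem:basic}(b), $g'\le g$ and $\sqrt g\le\sqrt{g'}+9s$. We first check that
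\begin{equation}\label{eq:gprime}
\sqrt{T(g')}\le\sqrt t+7s\sqrt H .
\end{equation}
If $y\le p_1$, then $T(g')\le t$ by definition. If $y>p_1$, then $g'=0$. In that case Lemma~\ref{lem:basic}(c), with $\kappa=1+(y-p_1)/\Delta$, shows that $p_1$ is a ceiling at time $\kappa^2t$, so $\sqrt{T(0)}\le\kappa\sqrt t$. Moreover
\[
t(y-p_1)\le ty-v=6s\sqrt v+9s^2\le7s\sqrt{\lambda_1},
\]
which gives $(\kappa-1)\sqrt t\le7s\sqrt H$. This proves \eqref{eq:gprime}.

By \eqref{eq:gprime} and Lemma~\ref{lem:basic}(d),
\[
\sqrt{T\bigl((\sqrt g+4s)^2\bigr)}\le\sqrt t+(7+13\sqrt8)\,s\sqrt H<\sqrt t+44s\sqrt H=\sqrt{T(L)} .
\]
Since $T(\cdot)$ is nondecreasing, $(\sqrt g+4s)^2<L$.

Now let $E=\{\sigma\le t,\ \hat m=1\}$, and apply Lemma~\ref{lem:two} to $\mu=\lambda^{(i)}$ for any $i\ge2$. The $i$th coordinate of $\bar\mu$ is a largest one, so $\PP_{\bar\mu}[E]\le\delta=e^{-L}$ by \eqref{eq:tie}. Therefore $\PP_{\lambda^{(i)}}[E]\le2e^{-s^2}$. If $v=\lambda_2$, then $\lambda^{(2)}=\lambda$. Otherwise we apply Lemma~\ref{lem:hide} with all $F_i$ empty. Either way $\PP_\lambda[E]\le5e^{-s^2/2}$. Adding $\PP_\lambda[\sigma\le t,\ \hat m\ne1]\le\delta$ completes the proof of \eqref{eq:claim}.

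Finally, we substitute $x=\sqrt T-53s\sqrt H$ and use \eqref{eq:claim}:
\[
\EE[\sigma]\ge\int_0^{\sqrt T}2x\,\PP[\sqrt\sigma\ge x]\,dx
\ge(1-\delta)T-106\sqrt{HT}\int_0^\infty\min\{1,5e^{-s^2/2}\}\,ds .
\]
The last integral is at most $2+\frac52e^{-2}<2.35$, and the theorem follows.
\end{proof}

\section{The optimal query complexity}

\subsection{Matching the two bounds}

Let $\eps(x)=\sqrt{\log(e+x)/x}$, which decreases to $0$ as $x\to\infty$. The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $2\le k\le\infty$, all $\cP$ and all $\delta\le1/4$. Put $T=T(L)$ and $\tilde T=T(L+\Lambda)$.
\begin{enumerate}
\item[(a)] We have $T/C\le Q^*_\delta(\cP)\le CT$ and
\[
\left|\frac{Q^*_\delta(\cP)}{T}-(1-\delta)\right|\le C\,\eps(T/H)\le C\,\eps(L).
\]
\item[(b)] Algorithm~\ref{alg} with the default choice \eqref{eq:pi}, whose only input is $\delta$, satisfies
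\[
\EE_\cP[\tau]\le\bigl(1+C\,\eps(\tilde T/H)\bigr)\,\tilde T .
\]
It also satisfies $\tau\le C\tilde T$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $R=T/H$. By \eqref{eq:order}, $R\ge L>1$. Theorem~\ref{thm:lower} gives $Q^*_\delta(\cP)/T\ge1-\delta-250/\sqrt R$.

For the other direction, consider the following estimator. With probability $\delta-\delta/R$ it outputs an arbitrary symbol at once. Otherwise it runs Algorithm~\ref{alg} with error level $\delta/R$, and with $\pi$ the point mass at the scale $d$ of Theorem~\ref{thm:upper}. Its parameters are tuned to $\cP$, but by Theorem~\ref{thm:valid} it is a $\delta$-true mode estimator. For the inner run, Lemma~\ref{lem:basic}(d) gives
\[
\sqrt{T_\pi}=\sqrt{T(L+\log R)}\le\sqrt T+\sqrt{8H\log R}.
\]
By Theorem~\ref{thm:upper}, the expected cost on $\cP$ is at most $(1-\delta+1/R)(1+C\eps(R))T$. Since $1/R\le\eps(R)\le\eps(1)$, this proves the display in (a) and the bound $Q^*_\delta(\cP)\le CT$.

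It remains to show $Q^*_\delta(\cP)\ge T/C$. If $R\ge10^6$, Theorem~\ref{thm:lower} gives $Q^*_\delta(\cP)\ge T/2$. If $R<10^6$, take the horizon $t=1/(8G(p_1,p_2))\ge H/8$. The second inequality of Lemma~\ref{lem:two}, with \eqref{eq:safe} and \eqref{eq:tie}, gives $\PP[\sigma\le t]\le2\delta+1/4\le3/4$. Hence $Q^*_\delta(\cP)\ge H/32\ge T/C$.

(b) The scale $d$ of Theorem~\ref{thm:upper} satisfies $d+3\le3e^\Lambda$, and \eqref{eq:pi} gives $1/\pi_d\le(d+3)\log_2^2(d+3)$. Hence
\[
\log(1/\pi_d)\le\Lambda+2\log(1+\Lambda)+3\le\Lambda+2\sqrt\Lambda+3 .
\]
It follows that $\log(1/(\delta\pi_d))\le(\sqrt{L+\Lambda}+2)^2$, and Lemma~\ref{lem:basic}(d) gives $\sqrt{T_\pi}\le\sqrt{\tilde T}+6\sqrt H$. Both claims now follow from Theorem~\ref{thm:upper} and $\tilde T\ge HL\geq H$. For the second, take $s^2=s_0^2+\log(4/\delta)$.
\end{proof}

Keeping $y$ fixed in \eqref{eq:T} shows that $\tilde T\le(1+\Lambda/L)T$. So as $\delta\to0$, the ratio of the expected cost of Algorithm~\ref{alg} to $Q^*_\delta(\cP)$ tends to one, uniformly over any class of distributions on which $\Lambda=o(L)$. No condition on $k$, on $p_1$ or on the tail of $\cP$ is needed. Part (a) also gives the exact leading constant at fixed $\delta$ whenever $T/H\to\infty$.

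\subsection{The cost of not knowing the gap}

The term $\Lambda$ can be removed at any one distribution, as in Theorem~\ref{thm:main}(a). On average over scales, however, every estimator pays it in full, already when $k=2$.

\begin{theorem}\label{thm:lil}
Let $\cP_j=(\frac12+2^{-j},\frac12-2^{-j})$, and let $\tilde T_j$ be the value of $T(L+\Lambda)$ for $\cP_j$. For every $\delta\le1/4$, every $\delta$-true mode estimator and every integer $J\ge1$,
\[
\frac1J\sum_{j=J+1}^{2J}\frac{\EE_{\cP_j}[\tau]}{\tilde T_j}\ge1-2\delta-C\,\eps\bigl(\log(J/\delta)\bigr).
\]
\end{theorem}

\begin{proof}
Put $\ell=\log(J/\delta)$ and $s=\sqrt{\log\ell}$. By enlarging $C$, we may assume that $\ell$ exceeds a large absolute constant. Let $g_j$ be the value of $G(p_1,p_2)$ for $\cP_j$. Lemma~\ref{lem:basic}(a) gives $2\cdot4^{-j}\le g_j\le4\cdot4^{-j}$. For $\cP_j$ we have $\log(ep_1/\Delta)\le j\le2J$, and therefore $\tilde T_j\le(\ell+\log2)/g_j$. Define
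\[
u_j=\frac1{\ell g_j},\qquad t_j=\frac{(\sqrt\ell-4s)^2}{g_j},\qquad E_j=\{u_j<\sigma\le t_j,\ \hat m=1\}.
\]
Write $\PP_j$ for the law under $\cP_j$ and $\PP_0$ for the law under the fair coin. Letting $t\to\infty$ in \eqref{eq:tie} gives $\PP_0[\sigma<\infty,\ \hat m=1]\le\delta$. The event $E_j$ requires $1/\ell<\sigma g_j\le\ell$, which for a given $\sigma$ holds for at most $C\log\ell$ indices $j$. Hence $\sum_j\PP_0[E_j]\le C\delta\log\ell$.

The two inequalities of Lemma~\ref{lem:two}, at horizons $t_j$ and $u_j$ respectively, give
\[
\PP_j[E_j]\le\frac1\ell\Bigl(1+\frac J\delta\,\PP_0[E_j]\Bigr),\qquad
\PP_j[\sigma\le u_j,\ \hat m=1]\le\delta+\ell^{-1/2}.
\]
A wrong answer has probability at most $\delta$. So the average of $\PP_j[\sigma>t_j]$ over $J<j\le2J$ is at least $1-2\delta-C\ell^{-1/2}$. The theorem follows, because $\EE_{\cP_j}[\tau]\ge t_j\,\PP_j[\sigma>t_j]$ and $t_j/\tilde T_j\ge1-C\eps(\ell)$.
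\end{proof}

\section{Examples}\label{sec:ex}

For finite $k$, the inequality $h(p_1,p_2)\ge\Delta^2/(2p_1)$ gives $T(0)\le2H\log(k-1)$. By \eqref{eq:order}, the bound of Theorem~\ref{thm:main}(b) is therefore never of larger order than that of \cite{shah}. Three families show how it compares with earlier results.

\paragraph{A fixed distribution.} Every $y>p_2$ is eventually a ceiling, so $T(\ell)\sim\ell/G(p_1,p_2)$ as $\ell\to\infty$. Theorem~\ref{thm:main} thus recovers the asymptotic constant of \cite{jain} as a special case.

\paragraph{Many close competitors.} Let $p_2=\dots=p_k$ and $\Delta/p_1\to0$. Uniformly in $y\in(p_2,p_1)$, we have $G(p_1,y)\sim(p_1-y)^2/(4p_1)$ and $h(y,p_2)\sim(y-p_2)^2/(2p_1)$. Hence
\[
T(\ell)\sim H\bigl(2\sqrt\ell+\sqrt{2\log(k-1)}\bigr)^2 .
\]
The lower bounds in \cite{shah,jain} are at most $L/G(p_1,p_2)\le4HL$. When $\log k\sim L\to\infty$, the true complexity is asymptotic to $(2+\sqrt2)^2HL$. When $\delta$ is fixed and $k\to\infty$, it is asymptotic to $2(1-\delta)H\log k$, so those lower bounds are off by an unbounded factor.

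\paragraph{A diffuse tail.} Let $p_1=p\le1/10$, and spread the remaining mass evenly over $k-1\ge p^{-2}$ symbols. Then $H=\Theta(1/p)$, $\Lambda=O(1)$ and $h(p_1,p_2)\ge\frac p4\log(k-1)$. So $T(0)\le4/p$, and Algorithm~\ref{alg} makes $O(L/p)$ queries in expectation for every such $k$. The bounds of \cite{hadd,ota} are of order at least $L/p^2$, and that of \cite{shah} is of order $p^{-1}\log(k/\delta)$.

For PPR-1v1 the dependence on $k$ comes from the rule itself. With top counts $n\ge r$, it stops when $(n+r+1)\binom{n+r}{r}2^{-n-r}\le\delta/(k-1)$. The left side is at least $2^{-n}$, so the rule must see the mode $\log_2((k-1)/\delta)$ times before returning it. By Wald's identity, it makes at least $(1-\delta)p^{-1}\log_2((k-1)/\delta)$ queries in expectation.

\section{Discussion}

\subsection{Certifying a given symbol}

In the problem of Ota et al.\ \cite{ota}, a target symbol is fixed in advance. If the target is not the unique mode, the procedure may stop with probability at most $\delta$. To treat this problem, let Algorithm~\ref{alg} stop only when the symbol just seen is the target. Lemma~\ref{lem:race} allows ties, so the error bound in the proof of Theorem~\ref{thm:valid} applies once a most likely symbol other than the target is numbered $1$. The proof of Theorem~\ref{thm:upper} bounds the time at which the mode itself passes its test, and the proof of Theorem~\ref{thm:lower} uses only \eqref{eq:safe}. Both bounds therefore hold for certification. Up to the term $\Lambda$, this closes the gap for small $p_1$ left open in \cite{ota}.

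\subsection{What is not settled}

The stopping rule has no unspecified constants, but the constants in the remainder terms are large and we have not optimized them. The relative remainders in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of order $\sqrt{\log(e+T/H)}$, so the second-order term remains open. We make no claim about the pairwise query model QM2 of \cite{shah}, or about its top-$m$ variant.

\appendix

\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:tail}}\label{app:elem}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The ratio $G(x,y)/(x+y)$ is the Kullback--Leibler divergence of $\mathrm{Ber}(x/(x+y))$ from $\mathrm{Ber}(1/2)$. The lower bound is Pinsker's inequality, and the upper bound is the comparison with the $\chi^2$ divergence.

(b) Let $x>y>0$ and $a=(x+y)/2$. Then $\partial_xG=\log(x/a)\ge0$ and $\partial_yG=-\log(a/y)\le0$. From $\log z\le z-1$ we get
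\[
\sqrt x\log\frac xa\le\sqrt x\,\frac{x-y}{x+y}\le2(\sqrt x-\sqrt y),\qquad
\sqrt y\log\frac ay\le2\sqrt y\log\sqrt{\frac xy}\le2(\sqrt x-\sqrt y).
\]
By (a), $G(x,y)\ge(\sqrt x-\sqrt y)^2/2$. Hence
\begin{equation}\label{eq:var}
x\log^2(x/a)\le8G(x,y),\qquad y\log^2(y/a)\le8G(x,y).
\end{equation}
With $x=u^2$ and $y=v^2$, the partial derivatives of $\sqrt{G(u^2,v^2)}$ are $u\log(x/a)/\sqrt G$ and $v\log(y/a)/\sqrt G$. By \eqref{eq:var}, both are at most $\sqrt8<3$ in absolute value. The function is continuous and vanishes for $u\le v$, so (b) follows.

(c) Taylor's formula gives $h(p+z,p)=z^2\int_0^1\frac{1-u}{p+uz}\,du$. Hence $\kappa^2h(p+z/\kappa,p)\ge h(p+z,p)$ for $z\ge0$. Put $y_\kappa=p_2+(y-p_2)/\kappa$. For $j\ge2$ we have $y_\kappa\ge p_j+(y-p_j)/\kappa$, and so $\kappa^2t\,h(y_\kappa,p_j)\ge t\,h(y,p_j)\ge\log(j-1)$.

(d) Monotonicity is clear from \eqref{eq:T}. For $0<y<x$, we have $\log(a/y)\ge(x-y)/(x+y)$. Together with the upper bound in (a), this gives
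\[
-\partial_y\sqrt{G(x,y)}\ge\frac1{2\sqrt{x+y}}\ge\frac1{\sqrt{8x}} .
\]
For $y\in[p_2,p_1]$ and $\kappa\ge1$, it follows that
\[
\sqrt{G(p_1,y)}\ge\frac{p_1-y}{\sqrt{8p_1}},\qquad
\sqrt{G(p_1,y_\kappa)}\ge\sqrt{G(p_1,y)}+\frac{y-y_\kappa}{\sqrt{8p_1}} .
\]
Since $\kappa(y-y_\kappa)=(\kappa-1)(y-p_2)$, these combine to
\[
\kappa\sqrt{G(p_1,y_\kappa)}\ge\sqrt{G(p_1,y)}+(\kappa-1)\frac{(p_1-y)+(y-p_2)}{\sqrt{8p_1}}=\sqrt{G(p_1,y)}+\frac{\kappa-1}{\sqrt{8H}} .
\]
Take $t>T(\ell)$ and a ceiling $y\le p_1$ at time $t$ with $tG(p_1,y)\ge\ell$. Choose $\kappa$ so that $(\kappa-1)\sqrt t=\sqrt{8H}(\sqrt{\ell'}-\sqrt\ell)$. By (c) and the last display, $T(\ell')\le\kappa^2t$. Letting $t\downarrow T(\ell)$ proves (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
(a) The Chernoff bound gives $\PP[N\ge x]\le e^{-h(x,\lambda)}$ for $x\ge\lambda$, and $\PP[N\le x]\le e^{-h(x,\lambda)}$ for $0\le x\le\lambda$. Since $x\log(x/\lambda)\ge2x-2\sqrt{x\lambda}$, we have $h(x,\lambda)\ge(\sqrt x-\sqrt\lambda)^2$. This proves (a).

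(b) For $x>\lambda$ and $z=\log(x/\lambda)$, we have $h(x,\lambda)=x(z-1+e^{-z})\le xz^2/2$. So the derivative of $u\mapsto\sqrt{h(u^2,\lambda)}$ at $u=\sqrt x$, which equals $\sqrt x\,z/\sqrt{h(x,\lambda)}$, is at least $1$. Therefore
\begin{equation}\label{eq:shift}
\sqrt{h\bigl((\sqrt x+s)^2,\lambda\bigr)}\ge\sqrt{h(x,\lambda)}+s\qquad(x\ge\lambda).
\end{equation}
Apply this with $x=ty$ and $\lambda=tp_j$, and put $m=j-1$. By the Chernoff bound and a union bound, the probability in (b) is at most
\[
\sum_{m\ge1}e^{-(\sqrt{\log m}+s)^2}\le e^{-s^2}\Bigl(1+\int_1^\infty e^{-2s\sqrt{\log x}}\,\frac{dx}x\Bigr)=e^{-s^2}\Bigl(1+\frac1{2s^2}\Bigr)\le2e^{-s^2}.\qedhere
\]
\end{proof}

\section{Details in the proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $N_i=N_i(t)$. Changing the $i$th expected count from $\mu_i$ to $\mu_i'$ has likelihood ratio
\[
e^{\mu_i-\mu_i'}(\mu_i'/\mu_i)^{N_i}=\exp\bigl(h(N_i,\mu_i)-h(N_i,\mu_i')\bigr).
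\]

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Put $m=j-1$ and $c=(\sqrt v+s)^2$. For $2\le i\le j$, define the truncated likelihood ratios and their average by
\[
Y_i=\exp\bigl(h(N_i,\lambda_i)-h(N_i,v)\bigr)\,\mathbf 1\{N_i\le c\},\qquad\bar Y=\frac1m\sum_{i=2}^jY_i .
\]
The exponent is nondecreasing in $N_i$, because $v\ge\lambda_i$. Since $\lambda_j\le\lambda_i\le c$, we obtain
\[
0\le Y_i\le e^{h(c,\lambda_i)}\le e^{h(c,\lambda_j)}\le me^{-s^2}.
\]
The last step uses \eqref{eq:shift} with $x=c$, and the hypothesis on $j$.

Under $\PP_\lambda$ the $Y_i$ are independent. Their common mean is the probability that a Poisson variable with mean $v$ is at most $c$, which lies in $[1-e^{-s^2},1]$ by Lemma~\ref{lem:tail}(a). Hence $\EE_\lambda[Y_i^2]\le me^{-s^2}$ and $\mathrm{Var}(\bar Y)\le e^{-s^2}$. It follows that $\EE_\lambda|\bar Y-1|\le e^{-s^2/2}+e^{-s^2}$. At most one of the events $F_i$ occurs, so
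\[
\frac1m\sum_{i=2}^j\PP_{\lambda^{(i)}}[E\setminus F_i]
\ge\frac1m\sum_{i=2}^j\EE_\lambda\bigl[Y_i\mathbf 1_{E\setminus F_i}\bigr]
\ge\EE_\lambda[\bar Y\mathbf 1_E]-e^{-s^2}
\ge\PP_\lambda[E]-3e^{-s^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Write $x=\mu_1$, $y=\mu_i$ and $a=(x+y)/2$. The case $x=y$ is trivial, so let $g>0$. The log-likelihood ratio of $\PP_\mu$ to $\PP_{\bar\mu}$ is $\xi=N_1\log(x/a)+N_i\log(y/a)$. Its mean under $\PP_\mu$ is $g$, so the second claim is Pinsker's inequality.

For $0\le\theta\le1$, the inequality $e^z\le1+z+z^2$ for $z\le1$, together with \eqref{eq:var}, gives
\[
\log\EE_\mu[e^{\theta\xi}]=x\bigl((x/a)^\theta-1\bigr)+y\bigl((y/a)^\theta-1\bigr)\le\theta g+16\theta^2g .
\]
Take $\theta=\min\{1,s/(4\sqrt g)\}$ and $D=8s\sqrt g+2s^2$. Then $16\theta^2g\le s^2$ and $\theta D\ge2s^2$, so Markov's inequality gives $\PP_\mu[\xi>g+D]\le e^{-s^2}$. Consequently
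\[
\PP_\mu[E]\le e^{-s^2}+e^{g+D}\,\PP_{\bar\mu}[E].
\]
The first claim follows because $g+D\le(\sqrt g+4s)^2-s^2$.
\end{proof}

\end{document}
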